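# JOINT SPARSE RECOVERY FROM K+1 MEASUREMENTS: AN ALGORITHM FOR DIGITAL SOURCES AND A LATTICE BARRIER FOR GAUSSIAN SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subspace methods recover the common support of $K$-sparse vectors from $K+1$ measurements per vector, but they need $K$ linearly independent vectors, or snapshots. We ask whether an efficient, noise-tolerant method can use fewer. The sampling matrix is arbitrary, subject to a polynomial bound on the conditioning of a specified family of submatrices, and the noise is inverse-polynomially small. The answer depends on the amplitude distribution. For independent digital symbols (a known finite symmetric real alphabet with non-zero excess kurtosis, and unknown gains of polynomial dynamic range), we give a polynomial-time algorithm that uses polylogarithmically many snapshots. For independent Gaussian amplitudes and the same class of matrices, a polynomial-time algorithm that uses $(1-\epsilon)K$ snapshots would give quantum polynomial-time algorithms for approximating worst-case lattice problems. Here $\epsilon$ can be any small constant, for a corresponding choice of the family. Exhaustive search succeeds in this regime, so the obstacle is computational.

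***Index Terms***— Finite alphabet, joint sparsity, lattice problems, multiple measurement vectors (MMV), rank deficiency.

## 1. INTRODUCTION

In the joint sparsity model, vectors $\mathbf x(\lambda)\in\mathbb C^n$ share a support $S$ of size $K$ and are observed through a common $m\times n$ matrix $\mathbf A$. Mishali and Eldar [1] reduced a continuum of such observations to one finite multiple-measurement-vectors (MMV) system. Their uniqueness condition, adopted from [2], is

$$2K\le\sigma(\mathbf A)+\operatorname{rank}(\mathbf y(\Lambda))-1,$$

where $\sigma(\mathbf A)$ is the Kruskal rank. It allows $m=K+1$, the least number for which a linear span can single out $S$, only when the data have rank $K$. The finite system is left to sub-optimal solvers.

At rank $K$, the MUSIC algorithm recovers $S$ efficiently [3],[4]. Extensions to lower rank first obtain part of the support by another method, with guarantees for random matrices or under restricted isometry conditions [5],[6]. Random amplitudes are known to help when the matrix is incoherent [7] or random [8]. Arbitrary matrices can be handled when the support is random, at the price of polynomially many measurements in $K$ [9]. Blind separation methods exploit non-Gaussian or finite-alphabet sources [10],[11], but they estimate the mixing matrix from the data and so need at least $K$ snapshots.

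In this paper we study rank-deficient recovery at $m=K+1$, with a worst-case matrix and support and with random amplitudes. The matrix need only satisfy a local, quantitative form of the Kruskal condition with a polynomial constant. Its columns may be nearly parallel. The noise is inverse-polynomially small.

Our first result is a polynomial-time algorithm for digital sources, such as binary or pulse-amplitude modulated ones, that needs only polylogarithmically many snapshots. It decodes the symbols before it knows which columns carry them. It then uses the symbols to identify the columns.

Our second result is that no comparable algorithm exists for Gaussian sources on the same class of matrices, unless worst-case lattice problems are easy for quantum computers. If only the condition used by MUSIC is imposed, even $K-K^\eta$ snapshots are insufficient, for any fixed $\eta\in(0,1)$. Earlier hardness results for sparse regression and decoding [12],[13],[14] concern one vector whose coefficients are set by the reduction. Here there are almost $K$ vectors, with independent Gaussian amplitudes that are independent of the matrix. To our knowledge both results are new.

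Section 2 states the results. Section 3 develops a whitening procedure, which Section 4 uses to recover digital sources. Section 5 treats Gaussian sources, and Section 6 applies the algorithm to multi-band signals.

## 2. JOINT SPARSITY MODEL

### 2.1. Problem formulation

We observe $r$ snapshots $\mathbf y(\lambda_1),\dots,\mathbf y(\lambda_r)$, collected as

$$\mathbf Y=\mathbf A_S\mathbf X+\mathbf W,\qquad X_{i\ell}=g_is_{i\ell},\quad i\in S. \tag{1}$$

The known matrix $\mathbf A\in\mathbb C^{m\times n}$ has columns $\mathbf a_j$ of norm at most one. The support $S$ and the gains $g_i$ are fixed and unknown. The real symbols $s_{i\ell}$ are i.i.d. with zero mean and unit variance. The noise $\mathbf W$ is independent of the symbols.

The goal is to find $S$. Applying $\mathbf A_S^\dagger$ then recovers $\mathbf x(\lambda)$ for every $\lambda$, up to the noise [1].

### 2.2. Regularity

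**Definition 1** *Let $0\le\delta\le1$ and $\kappa\ge1$. The pair $(\mathbf A,S)$ is $(\delta,\kappa)$-regular if $\|\mathbf A_J\mathbf c\|\ge\|\mathbf c\|/\kappa$ for all $\mathbf c$ and all index sets $J$ with*

$$|J\setminus S|\le1+\delta\,|S\setminus J|. \tag{2}$$

Every set in (2) has at most $K+1$ elements, so $\sigma(\mathbf A)\ge K+1$ implies regularity for some finite $\kappa$. For $\delta=0$, only the sets $S\cup\{j\}$ matter. These are the sets that govern MUSIC in noise [6]. We are interested in a small fixed $\delta$ and in $\kappa=n^{O(1)}$. Section 5.4 shows in particular that such pairs exist with $m=K+1$.

### 2.3. Amplitude priors

#### 2.3.1. *Digital prior*

The symbols are *digital* if their law is known, symmetric and finitely supported, with fourth moment $\mu_4\ne3$. Every uniform pulse-amplitude constellation qualifies.

**Theorem 1** *For each digital law there is a constant $C$ with the following property. Let $(\mathbf A,S)$ be $(\delta,\kappa)$-regular with $\delta>0$, let $1/\kappa\le|g_i|\le1$, and let each column of $\mathbf W$ have norm at most $(\delta/(Cn\kappa))^{14}$. If*

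$$r\ge C\big(\delta^{-1}\log(3n\kappa)\big)^C,$$

*then a deterministic algorithm, given $\mathbf A,\mathbf Y,K,\delta,\kappa$, returns $S$ with probability at least $1-1/n$. Its running time is polynomial in $m,n,\kappa,1/\delta$.*

#### 2.3.2. *Gaussian prior*

Under the Gaussian prior, $\mathbf A$ is real, $g_i=1$ and $s_{i\ell}\sim N(0,1)$.

**Theorem 2** *Fix $0\le\delta\le1/20$ and $0<\eta<1$. There is a constant $c_0=c_0(\delta)$ such that the following holds for every $c>0$. Consider the Gaussian prior with i.i.d. $N(0,K^{-2c})$ noise entries and*

$$r=K-\lceil10\delta K\rceil-\lceil K^\eta\rceil. \tag{3}$$

*Suppose a polynomial-time algorithm returns $S$ with probability at least $2/3$ for every $(\delta,K^{c_0})$-regular pair with $m=\sigma(\mathbf A)=K+1$ and $n\le3K^4$. Then the lattice problems GapSVP and SIVP can be approximated within a polynomial factor, in the worst case, in quantum polynomial time.*

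For fixed $0<\delta\le1/20$ and large $c$, both theorems apply to the same matrices and noise level. Under the standard assumption that these lattice problems are hard, changing the symbol law therefore changes the required number of snapshots from polylogarithmic to linear in $K$. The next proposition shows that the Gaussian data do determine $S$.

**Proposition 1** *Let $m=K+1$ and let $(\mathbf A,S)$ be $(0,\kappa)$-regular. Assume the Gaussian prior and $\|\mathbf W\|_F<n^{-8}/(2\kappa)$. With probability $1-o(1)$ as $K\to\infty$, exhaustive least squares recovers $S$ if $r\ge K/4$, and MUSIC recovers $S$ if $r=K$.*

*Proof.* For $j\notin S$ the matrix $\mathbf A_{S\cup\{j\}}$ is square. Hence every unit vector $\mathbf z$ satisfies

$$\|\mathbf z^T\mathbf A_S\|^2+|\mathbf z^T\mathbf a_j|^2\ge\kappa^{-2}. \tag{4}$$

Given $T\ne S$ of size $K$, take $\mathbf z$ orthogonal to $\mathbf A_T$. By (4), the entries of $\mathbf z^T\mathbf A_S\mathbf X$ are independent Gaussians of variance at least $\kappa^{-2}$. They all have modulus below $n^{-8}/\kappa$ with probability at most $n^{-8r}\le n^{-2K}$. By a union bound, every $T\ne S$ has residual larger than $\|\mathbf W\|_F$, which bounds the residual of $S$.

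For $r=K$, take $\mathbf z$ orthogonal to $\mathbf Y$. With probability $1-o(1)$ we have $\|\mathbf X^{-1}\|\le K^2$ (Lemma 6 below), and then $\|\mathbf z^T\mathbf A_S\|<1/(2\kappa)$. By (4), the $K$ smallest values of $|\mathbf z^T\mathbf a_j|$ are those indexed by $S$. ∎

## 3. WHITENING FROM FEW SNAPSHOTS

The sample covariance of a few snapshots is far from the true covariance. Knowledge of the dictionary nevertheless allows us to whiten the data in almost all directions. The procedure combines non-negative covariance fitting [8] with successive refinement of a preconditioner, an idea used in [15],[16].

### 3.1. Conventions

In Sections 3 and 4 we identify $\mathbb C^m$ with $\mathbb R^{2m}$ and set

$$\Omega=C_0n\kappa/\delta,\quad L=\log\Omega,\quad\alpha=\Omega^{-8},\quad\theta=\delta L^{-5},\quad\xi=\theta^4.$$

Implied constants, and the constant $c_1>0$, depend only on the symbol law. The constant $C_0$ is chosen last, so $L$ may be assumed larger than any of them.

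An event is *likely* if it fails with probability at most $\Omega^{O(1)}e^{-c_1L^2}$. We use $\Omega^{O(1)}$ such events, so all of them hold with probability at least $1-1/n$.

The snapshots are split into batches of size $r_0=\lceil L^{10}/\xi^2\rceil$, and each batch is used once. We write $\widehat{\mathbb E}$ for a batch average. Every batch will consist of vectors

$$\mathbf y=\sum_{i\in S}s_i\mathbf e_i+\mathbf w,\qquad\|\mathbf e_i\|\le2,\quad\|\mathbf w\|\le\Omega^{-13}. \tag{5}$$

The $\mathbf e_i$ are determined before the batch, and $\mathbf w$ does not depend on the symbols of later batches. We write $\mathbf R=\sum_i\mathbf e_i\mathbf e_i^T$.

**Lemma 1** *Let $\mathbf u$ be determined before a batch, with $\|\mathbf u\|\le2/\alpha$, and put $\mathbf c=(\mathbf u^T\mathbf e_i)_{i\in S}$. It is likely that, for $p=2,4$ and all $i\in S$,*

$$\big|\widehat{\mathbb E}(\mathbf u^T\mathbf y)^p-\mathbb E(\mathbf c^T\mathbf s)^p\big|\le\xi(1+\|\mathbf c\|^p),\qquad\big|\widehat{\mathbb E}[s_i\,\mathbf u^T\mathbf y]-\mathbf u^T\mathbf e_i\big|\le\xi(1+\|\mathbf c\|).$$

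*Proof.* The symbols are bounded, so $|\mathbf c^T\mathbf s|>L\|\mathbf c\|$ has probability at most $2e^{-c_1L^2}$. Truncate at this level and apply Hoeffding's inequality to the $r_0$ terms. This gives both bounds with $\xi/2$ when $\mathbf w=0$. The noise satisfies $|\mathbf u^T\mathbf w|\le2\Omega^{-5}$. It changes the averages by $O(\Omega^{-5})$ times the factors in parentheses, and $\Omega^{-5}/\xi\le L^{20}/\Omega$ is arbitrarily small. ∎

### 3.2. The whitening procedure

**Lemma 2** *Suppose the $\mathbf e_i$ belong to a known set $\mathcal F$ of $\Omega^{O(1)}$ vectors. From $O(L)$ batches one can compute, in polynomial time, a matrix $\boldsymbol\Sigma\succeq\alpha\mathbf I$ for which the following are likely:*

1. *$|\mathbf z^T(\boldsymbol\Sigma-\mathbf R-\alpha\mathbf I)\mathbf z|\le\theta\,\mathbf z^T(\mathbf R+\alpha\mathbf I)\mathbf z$ on a subspace of codimension at most $\theta K$.*
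2. *The eigenvalues $\omega_j$ of $\mathbf M=\boldsymbol\Sigma^{-1/2}\mathbf R\boldsymbol\Sigma^{-1/2}$ satisfy $\sum_j(\omega_j-2)_+^2\le\theta K$.*

Since $\mathbf M$ has rank at most $K$, part 2 implies

$$\|\mathbf M\|_F\le3\sqrt K,\qquad\operatorname{tr}\mathbf M\le3K. \tag{6}$$

*Proof.* Start from $\boldsymbol\Sigma_0=5K\mathbf I$, which satisfies part 2. Suppose that $\boldsymbol\Sigma_t\succeq\alpha\mathbf I$ satisfies part 2, and write $\mathbf M=\boldsymbol\Sigma_t^{-1/2}\mathbf R\boldsymbol\Sigma_t^{-1/2}$.

For each non-zero $\mathbf f\in\mathcal F$, let $\mathbf b_f$ be the unit vector along $\boldsymbol\Sigma_t^{-1/2}\mathbf f$. On a new batch compute $\hat q_f=\widehat{\mathbb E}(\mathbf b_f^T\boldsymbol\Sigma_t^{-1/2}\mathbf y)^2$. By linear programming, find $\mathbf N=\sum_fp_f\mathbf b_f\mathbf b_f^T$ with $p_f\ge0$ such that

$$\operatorname{tr}\mathbf N\le4K,\qquad|\mathbf b_f^T\mathbf N\mathbf b_f-\hat q_f|\le2\xi(1+\mathbf b_f^T\mathbf N\mathbf b_f)\quad\text{for all }\mathbf f. \tag{7}$$

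The matrix $\mathbf M$ has this form. By (6) and Lemma 1, it satisfies (7) with $3K$ and $\xi$ in place of $4K$ and $2\xi$. The program is thus feasible with an inverse-polynomial margin, so it can be solved in finite precision.

Put $\mathbf E=\mathbf N-\mathbf M$. Then $|\mathbf b_f^T\mathbf E\mathbf b_f|\le2\xi(2+\mathbf b_f^T(\mathbf N+\mathbf M)\mathbf b_f)$. Summing with the non-negative weights of $\mathbf N$ and $\mathbf M$ gives

$$\|\mathbf E\|_F^2=\operatorname{tr}\mathbf{EN}-\operatorname{tr}\mathbf{EM}\le2\xi\big(14K+\|\mathbf N+\mathbf M\|_F^2\big)\le2\xi\big(86K+2\|\mathbf E\|_F^2\big).$$

Therefore

$$\|\mathbf E\|_F^2\le200\,\xi K. \tag{8}$$

Define

$$\widehat{\mathbf R}_t=\boldsymbol\Sigma_t^{1/2}\mathbf N\boldsymbol\Sigma_t^{1/2},\qquad\boldsymbol\Sigma_{t+1}=\tfrac12(\boldsymbol\Sigma_t+\widehat{\mathbf R}_t+\alpha\mathbf I).$$

Both $\widehat{\mathbf R}_t$ and $\boldsymbol\Sigma_t$ are dominated by $2\boldsymbol\Sigma_{t+1}$, and $\mathbf R=\widehat{\mathbf R}_t-\boldsymbol\Sigma_t^{1/2}\mathbf E\boldsymbol\Sigma_t^{1/2}$. Hence

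$$\boldsymbol\Sigma_{t+1}^{-1/2}\mathbf R\boldsymbol\Sigma_{t+1}^{-1/2}\preceq2\mathbf I+\mathbf E',\qquad\|\mathbf E'\|_F^2\le800\,\xi K\le\theta K.$$

By monotonicity of eigenvalues, $\boldsymbol\Sigma_{t+1}$ satisfies part 2.

Run $T=\lceil4\log(10K/(\alpha\theta))\rceil=O(L)$ steps. By (8), at most $3200\,\theta^2K$ eigenvalues of $\mathbf E$ exceed $\theta/4$ in modulus. Thus there is a subspace of codimension at most $3200\,T\theta^2K\le\theta K$ on which

$$|\mathbf z^T(\widehat{\mathbf R}_t-\mathbf R)\mathbf z|\le\tfrac\theta4\,\mathbf z^T\boldsymbol\Sigma_t\mathbf z\quad\text{for all }t<T.$$

For $\mathbf z$ in this subspace, put $v=\mathbf z^T(\mathbf R+\alpha\mathbf I)\mathbf z$ and $d_t=|\mathbf z^T\boldsymbol\Sigma_t\mathbf z-v|$. Then $d_0\le5Kv/\alpha$ and $d_{t+1}\le\frac34d_t+\frac\theta8v$. This gives $d_T\le\theta v$, so $\boldsymbol\Sigma=\boldsymbol\Sigma_T$ satisfies part 1. ∎

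## 4. RECOVERY OF DIGITAL SOURCES

We describe one stage, which finds at least half of $S$ and no other index. Section 4.4 iterates it.

Fix an $\Omega^{-15}$-net of the annulus $1/\kappa\le|\gamma|\le1$ that has size $\Omega^{O(1)}$ and is closed under negation. Let $\mathcal D$ consist of the vectors $\gamma\mathbf a_j$ with $\gamma$ in the net, each labelled by its column $j$. We always apply Lemma 2 with $\mathcal F=\mathcal D\cup(\mathcal D-\mathcal D)$.

Round each $g_i\mathbf a_i$ to a vector $\mathbf v_i\in\mathcal D$ on column $i$, and count the rounding error as noise. The data then have the form (5) with $\mathbf e_i=\mathbf v_i$. By regularity, the matrix $\mathbf V=(\mathbf v_i)_{i\in S}$ has smallest singular value at least $\kappa^{-2}$. We denote standard basis vectors by $\mathbf 1_i$.

### 4.1. Decoding the symbols

The first step applies the kurtosis criterion of [17] to a finite list of filters.

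**Lemma 3** *From $O(L)$ batches one can construct decoders for which the following is likely. They correspond one-to-one to a set $D\subseteq S$ with $|S\setminus D|=O(\delta K/L)$. In all later snapshots, the decoder of $i\in D$ returns $s_i$ up to a fixed sign.*

*Proof.* Apply Lemma 2 to the data. The eigenvalues of $\mathbf G=\mathbf V^T\boldsymbol\Sigma^{-1}\mathbf V$ are the $K$ largest eigenvalues of $\mathbf M$. By part 1 and the min-max principle, at most $\theta K$ of them exceed $(1-\theta)^{-1}$.

On the range of $\mathbf V$ we have $\alpha\|\mathbf z\|^2\le\theta\,\mathbf z^T\mathbf R\mathbf z$, because $\alpha\le\theta\kappa^{-4}$. Intersecting this range with the subspace of part 1 shows that at least $K-\theta K$ eigenvalues are at least $(1+\theta)^{-2}$. So all but $2\theta K$ eigenvalues lie within $2\theta$ of one. The others satisfy $|\omega_j-1|\le1+(\omega_j-2)_+$. By part 2,

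$$\|\mathbf G-\mathbf I\|_F^2\le10\,\theta K. \tag{9}$$

For $\mathbf f\in\mathcal D$, consider the filter output $\mathbf f^T\boldsymbol\Sigma^{-1}\mathbf y$ on a new batch. Accept $\mathbf f$ if its empirical second and fourth moments are within $L^{-2}$ of $1$ and $\mu_4$, respectively. With $\mathbf c=\mathbf V^T\boldsymbol\Sigma^{-1}\mathbf f$, the true moments are

$$\mathbb E(\mathbf c^T\mathbf s)^2=\|\mathbf c\|^2,\qquad\mathbb E(\mathbf c^T\mathbf s)^4=3\|\mathbf c\|^4+(\mu_4-3)\|\mathbf c\|_4^4.$$

By Lemma 1, acceptance implies that $\|\mathbf c\|^2$ and $\|\mathbf c\|_4^4$ both equal $1+O(L^{-2})$. Since $\|\mathbf c\|_\infty^2\ge\|\mathbf c\|_4^4/\|\mathbf c\|^2$, we get $\|\mathbf c\mp\mathbf 1_i\|^2=O(L^{-2})$ for some $i$ and some sign. By Hoeffding's inequality, it is likely that rounding the filter output to the alphabet gives $\pm s_i$ in every later snapshot.

Conversely, $\mathbf v_i$ is accepted whenever $\|(\mathbf G-\mathbf I)\mathbf 1_i\|$ is below a small constant times $L^{-2}$. By (9), this fails for $O(\theta L^4K)=O(\delta K/L)$ indices.

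Finally, decode one more batch with every accepted filter. Group the filters whose sequences agree up to sign, and keep one from each group. It is likely that different sources give different groups. ∎

The symbol law and $\mathcal D$ are symmetric, so we may absorb the fixed signs into the $\mathbf v_i$. We analyze the remaining steps with the true symbols $s_i$, $i\in D$. By Lemma 3, it is likely that this computation coincides with the actual one. The algorithm does not yet know which column belongs to which decoder.

### 4.2. Cancelling the decoded sources

For each $i\in D$ we keep an estimate $\hat{\mathbf v}_i\in\mathcal D$, initially arbitrary, and subtract $\sum_{i\in D}s_i\hat{\mathbf v}_i$ from the data. The residual has the form (5), with $\mathbf e_i=\mathbf v_i-\hat{\mathbf v}_i$ for $i\in D$ and $\mathbf e_i=\mathbf v_i$ otherwise. From here on, $\mathbf y$ and $\mathbf R$ refer to the residual. Write $\|\mathbf f\|_\Sigma^2=\mathbf f^T\boldsymbol\Sigma^{-1}\mathbf f$.

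**Lemma 4** *From $O(L^2)$ batches one can compute estimates $\hat{\mathbf v}_i$ and a matrix $\boldsymbol\Sigma\succeq\alpha\mathbf I$ for which the following is likely. Every $i\in D$ satisfies $\|\mathbf v_i-\hat{\mathbf v}_i\|_\Sigma^2\le3K$, and $\boldsymbol\Sigma$ has $O(\delta K/L)$ eigenvalues larger than $6\alpha$.*

*Proof.* In each round, first apply Lemma 2 to the residual. On a new batch compute

$$\mathbf z_i=\widehat{\mathbb E}[s_i\mathbf y],\qquad\rho_f=\big(\widehat{\mathbb E}(\mathbf f^T\boldsymbol\Sigma^{-1}\mathbf y)^2\big)^{1/2}.$$

Then add to $\hat{\mathbf v}_i$ the vector $\mathbf f\in\mathcal D-\hat{\mathbf v}_i$ that minimizes

$$\Phi_i(\mathbf f)=\|\mathbf f\|_\Sigma^2-2\,\mathbf f^T\boldsymbol\Sigma^{-1}\mathbf z_i+4\xi(1+\rho_f).$$

Let $\mathbf c_f=(\mathbf f^T\boldsymbol\Sigma^{-1}\mathbf e_j)_{j\in S}$. By Lemma 1, $1+\rho_f$ is within a factor of two of $1+\|\mathbf c_f\|$, and

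$$|\mathbf f^T\boldsymbol\Sigma^{-1}(\mathbf z_i-\mathbf e_i)|\le\xi(1+\|\mathbf c_f\|).$$

Consequently $\Phi_i(\mathbf f)+\|\mathbf e_i\|_\Sigma^2\ge\|\mathbf f-\mathbf e_i\|_\Sigma^2$ for every candidate $\mathbf f$. At the candidate $\mathbf f=\mathbf e_i$, the left side is at most $10\xi(1+\|\mathbf c_{e_i}\|)$. Since $\sum_{i\in S}\|\mathbf c_{e_i}\|^2=\|\mathbf M\|_F^2\le9K$, the new errors $\mathbf e_i'$ satisfy

$$\sum_{i\in D}\|\mathbf e_i'\|_\Sigma^2\le40\,\xi K.$$

It follows that $\sum_{i\in D}(\mathbf z^T\mathbf e_i')^2\le\frac14\mathbf z^T\boldsymbol\Sigma\mathbf z$ on a subspace of codimension at most $160\,\xi K\le\theta K$.

Let $\mathcal H$ be the orthogonal complement of $\{\mathbf v_i:i\in S\setminus D\}$. It is the same in every round. By part 1 of Lemma 2, the new residual covariance $\mathbf R'$ satisfies

$$\mathbf z^T\mathbf R'\mathbf z\le\tfrac12\,\mathbf z^T(\mathbf R+\alpha\mathbf I)\mathbf z$$

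on a subspace of $\mathcal H$ of codimension at most $2\theta K$ in $\mathcal H$.

Initially $\|\mathbf R\|\le4K$. After $\lceil\log_2(4K/\alpha)\rceil=O(L)$ rounds, we therefore have $\mathbf z^T\mathbf R\mathbf z\le2\alpha\|\mathbf z\|^2$ on a subspace of codimension

$$|S\setminus D|+O(L\theta K)=O(\delta K/L).$$

Apply Lemma 2 once more. Part 1 gives the eigenvalue count, and (6) gives $\|\mathbf e_i\|_\Sigma^2\le\operatorname{tr}\mathbf M\le3K$. ∎

### 4.3. Certifying the columns

Call $i\in D$ *ambiguous* if some $\mathbf f\in\mathcal D$, on a column other than that of $\hat{\mathbf v}_i$, satisfies $\|\mathbf f-\hat{\mathbf v}_i\|_\Sigma^2\le3K$. The algorithm can test this. If $i$ is not ambiguous, then $\hat{\mathbf v}_i$ lies on column $i$ by Lemma 4. The stage outputs these columns.

**Lemma 5** *Let $q$ be the number of eigenvalues of $\boldsymbol\Sigma$ larger than $6\alpha$. If the conclusions of Lemma 4 hold, then at most $3q$ indices are ambiguous.*

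*Proof.* For each ambiguous $i$ there is a vector

$$\mathbf f_i=\gamma_i\mathbf a_i-\gamma_i'\mathbf a_{j(i)},\qquad j(i)\ne i,\quad|\gamma_i|\ge1/\kappa,\quad\|\mathbf f_i\|_\Sigma^2\le3K.$$

Indeed, take $\hat{\mathbf v}_i-\mathbf f$ if $\hat{\mathbf v}_i$ lies on column $i$, and $\mathbf v_i-\hat{\mathbf v}_i$ otherwise.

The graph with edges $i\to j(i)$ has out-degree at most one, so it is 3-colorable. If more than $3q$ indices are ambiguous, choose a set $I$ of $q+1$ of them with the same color. Then $j(i)\notin I$ for all $i\in I$.

There is a unit vector $(t_i)_{i\in I}$ such that $\mathbf z=\sum_it_i\mathbf f_i$ is orthogonal to the $q$ leading eigenvectors of $\boldsymbol\Sigma$. Hence

$$\|\mathbf z\|^2\le6\alpha\|\mathbf z\|_\Sigma^2\le18K^2\alpha<\kappa^{-4}. \tag{10}$$

On the other hand, $\mathbf z=\mathbf A_J\mathbf c$ with $J=I\cup j(I)$. The entries of $\mathbf c$ on $I$ are $t_i\gamma_i$, so $\|\mathbf c\|\ge1/\kappa$. Moreover $|J\setminus S|\le q+1$. If $q=0$, then (2) holds. If $q\ge1$, then $q=O(\delta K/L)$ gives $|S\setminus J|\ge K-4q\ge K/2$ and $q\le\delta K/2$, so (2) holds again. Regularity now gives $\|\mathbf z\|\ge\kappa^{-2}$, contradicting (10). ∎

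### 4.4. Proof of Theorem 1

By Lemmas 3–5, a stage returns a subset of $S$ of size $K-O(\delta K/L)\ge K/2$.

Let $S_0$ be the set found so far. Delete its columns, and project the other columns and the unused snapshots onto the orthogonal complement of the complex span of $\mathbf A_{S_0}$. This removes the sources in $S_0$ exactly. It does not increase the column norms or the noise.

The new pair is again $(\delta,\kappa)$-regular. Indeed, if $J$ satisfies (2) for $S\setminus S_0$, then $J\cup S_0$ satisfies (2) for $S$. The projection of $\mathbf A_J\mathbf c$ equals $\mathbf A_J\mathbf c+\mathbf A_{S_0}\mathbf c'$ for some $\mathbf c'$, so its norm is at least $\|\mathbf c\|/\kappa$.

Repeat the stage with $K$ replaced by $|S\setminus S_0|$ and with the same $\Omega$. After $O(L)$ stages all of $S$ is found. The total number of snapshots is $O(L^3r_0)=O(\delta^{-8}L^{53})$. Every step is a matrix operation, a linear program, or a search over $\Omega^{O(1)}$ candidates. ∎

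## 5. HARDNESS FOR GAUSSIAN SOURCES

The algorithm above depends on subtracting symbols exactly. Gaussian symbols behave differently, because a small linear distortion leaves their law almost unchanged. We use this fact to hide a lattice problem in the dimensions that the snapshots miss.

### 5.1. Two tools

We use the continuous learning with errors problem of Bruna, Regev, Song and Tang, rescaled to standard Gaussians. Let $\boldsymbol\psi$ be uniform on the sphere of radius $2\sqrt k$ in $\mathbb R^k$. A *planted* sample is a pair $(\mathbf z,\varphi)$ with

$$\mathbf z\sim N(0,\mathbf I_k),\qquad\varphi=\mathbf z^T\boldsymbol\psi+\zeta\bmod1,\qquad\zeta\sim N(0,\beta^2).$$

In a *null* sample, $\varphi$ is uniform on $[0,1)$ and independent of $\mathbf z$.

**Theorem 3 ([18])** *Let $\beta=\beta(k)<1/3$, with $1/\beta$ polynomially bounded. Suppose a polynomial-time algorithm distinguishes polynomially many planted samples, sharing one $\boldsymbol\psi$, from null samples with constant advantage. Then GapSVP and SIVP can be approximated within a polynomial factor in quantum polynomial time.*

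We also need a standard small-ball estimate.

**Lemma 6** *Let $\mathbf F$ be a $p\times f$ matrix, $p\ge f$, whose columns are independent Gaussian vectors with arbitrary means and covariances at least $\rho^2\mathbf I$. For $0<x\le1$, its smallest singular value is below $\rho x/\sqrt f$ with probability at most $fx^{p-f+1}$.*

*Proof.* The event forces some column to lie within $\rho x$ of the span of the others. Condition on the other columns, and choose $p-f+1$ orthonormal directions normal to their span. Each coordinate in these directions, given the preceding ones, has variance at least $\rho^2$. It therefore has modulus below $\rho x$ with probability at most $x$. ∎

### 5.2. Construction

Set $k=\lceil K^\eta\rceil$ and $r'=\lceil10\delta K\rceil$, so that $r+r'=K-k$ by (3). Every large $k$ arises from some $K$ that is polynomial in $k$. Put

$$B=K^3,\qquad\tau=K^{-4},\qquad\beta=K^{-c'},$$

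where $c'\ge10$ is a sufficiently large constant depending on $c$ and $\delta$.

Stack $K$ samples into $\mathbf Z\in\mathbb R^{K\times k}$ and $\boldsymbol\varphi\in[0,1)^K$, and proceed as follows.

1. Draw $\mathbf t$ uniformly from $\{-B,\dots,B\}^K$ and put $\mathbf h=\mathbf t+\boldsymbol\varphi$.
2. Draw a uniformly random orthonormal basis $\mathbf U$ of $\operatorname{range}(\mathbf Z)^\perp$ and a standard Gaussian $K\times(K-k)$ matrix $\mathbf X_0$. Split $\mathbf U(\mathbf X_0^T\mathbf X_0)^{1/2}=[\mathbf X,\mathbf X']$ into $r$ and $r'$ columns.
3. For $1\le i\le K$ and each integer $|w|\le B$, draw standard Gaussian vectors $\mathbf q_{i,w}\in\mathbb R^{r'}$ and $\mathbf d_{i,w}\in\mathbb R^{K+1}$. Draw $\mathbf W$ with i.i.d. $N(0,4K^{-2c})$ entries.

For $\mathbf v\in\mathbb R^K$, let $\mathbf H_v$ be $\mathbf I_K$ with the row $\mathbf v^T/B$ appended. Define

$$\mathbf a_{i,w}=\begin{pmatrix}\mathbf 1_i\\w/B\end{pmatrix}+\tau\mathbf H_h\mathbf X'\mathbf q_{i,w}+\beta\mathbf d_{i,w},\qquad\mathbf Y=\mathbf H_h\mathbf X+\mathbf W. \tag{11}$$

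The recovery algorithm receives $\mathbf A/2$ and $\mathbf Y/2$. Here $n\le3K^4$, and $\sigma(\mathbf A)=K+1$ almost surely. With probability $1-o(1)$, the columns of $\mathbf A/2$ have norm at most one.

The first term of $\mathbf a_{i,w}$ encodes an integer by a choice of column, as in [13]. The second term uses $r'$ withheld snapshots to make the matrix regular.

### 5.3. Distribution of a planted instance

Assume that the samples are planted, with noise vector $\boldsymbol\zeta$. Then

$$\mathbf u=\mathbf h-\mathbf Z\boldsymbol\psi-\boldsymbol\zeta$$

is an integer vector, and $\|\mathbf u-\mathbf t\|_\infty\le K$ with probability $1-o(1)$. Such a shift changes the law of $\mathbf t$ by $O(K^2/B)$ in total variation. At a cost of $o(1)$, we may thus take $\mathbf u$ to be uniform on $\{-B,\dots,B\}^K$ and independent of $(\mathbf Z,\boldsymbol\psi,\boldsymbol\zeta)$. The support is $S=\{(i,u_i)\}_{i\le K}$.

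The matrix $\mathbf U$ is Haar distributed. By the polar decomposition, $[\mathbf X,\mathbf X']$ is standard Gaussian, and it is independent of $(\mathbf u,\boldsymbol\zeta)$. Its columns are orthogonal to $\mathbf Z$, so $\mathbf H_h$ may be replaced by $\mathbf H_{u+\zeta}$ in (11). Hence $(\mathbf A,S)$ is a function of $\mathbf u,\boldsymbol\zeta,\mathbf X'$ and the vectors of step 3. All of these are independent of $\mathbf X$, and we condition on them.

Let $\mathbf Q=(\mathbf q_{i,u_i})_{i\le K}$ and $\boldsymbol\Delta=\tau\mathbf X'\mathbf Q$. With probability $1-o(1)$, we have $\|\boldsymbol\Delta\|_F=O(K^{-2})$ and

$$\mathbf A_S=\mathbf H_u(\mathbf I+\boldsymbol\Delta)+\mathbf E_1,\qquad\mathbf Y=(\mathbf H_u+\mathbf E_2)\mathbf X+\mathbf W,$$

where $\|\mathbf E_1\|,\|\mathbf E_2\|\le\beta K^{O(1)}$.

For large $c'$, shifting $\mathbf W$ by $\mathbf E_1\mathbf X$ or $\mathbf E_2\mathbf X$ changes its law by $o(1)$. By Pinsker's inequality, the laws of $\mathbf X$ and $(\mathbf I+\boldsymbol\Delta)\mathbf X$ differ by $O(\sqrt r\,\|\boldsymbol\Delta\|_F)=o(1)$. The conditional law of $\mathbf Y$ is therefore within $o(1)$ of that of $\mathbf A_S\mathbf X+\mathbf W$. After division by two, this is the model of Theorem 2.

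### 5.4. Regularity of a planted instance

We first set $\boldsymbol\zeta$ and the $\mathbf d_{i,w}$ to zero. We will obtain a singular value bound $K^{-O_\delta(1)}$ whose exponent does not depend on $\beta$. The omitted terms have norm at most $\beta K^{O(1)}$, so for large $c'$ they cost at most a factor of two.

Multiply $\mathbf A$ on the left by the inverse of $[\mathbf H_u(\mathbf I+\boldsymbol\Delta),\mathbf 1_{K+1}]$. This matrix and its inverse have polynomially bounded norms. The active columns become $\mathbf 1_1,\dots,\mathbf 1_K$, and an inactive column becomes

$$\begin{pmatrix}(\mathbf I+\boldsymbol\Delta)^{-1}\mathbf 1_i+\tau\mathbf X'(\mathbf I+\tau\mathbf Q\mathbf X')^{-1}\mathbf q_{i,w}\\(w-u_i)/B\end{pmatrix}. \tag{12}$$

Let $J$ satisfy (2), with $t=|S\setminus J|$ and $f=|J\setminus S|$. The corresponding submatrix is block triangular, with an identity block and polynomially bounded entries. It suffices to bound the other diagonal block. This block consists of the $f$ inactive columns, restricted to the last row and the $t$ rows belonging to $S\setminus J$.

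The case $f=0$ is immediate. If $f=1$, the last entry of (12) has modulus at least $1/B$. This settles $\delta=0$.

Suppose that $f\ge2$. Then $\delta t\ge1$ and $f\le2\delta t$. For large $K$, the number $p=\lceil4\delta t\rceil$ satisfies $2f\le p\le\min(t,r'/2)$.

Apply Lemma 6 with $x=1/K$ to the transposed row submatrices of $\mathbf X'$. With probability at least $1-K2^KK^{-r'/2}=1-o(1)$, every set of at most $r'/2$ rows has smallest singular value at least $K^{-2}$.

Condition on $\mathbf u$, $\mathbf X'$ and $\mathbf Q$, and keep $p$ of the $t$ rows. On these rows the vectors (12) are independent Gaussians with covariance at least $(K^{-6}/2)^2\mathbf I$. Apply Lemma 6 with $x=n^{-2/\delta}$. The smallest singular value is at least $K^{-7}n^{-2/\delta}$, except with probability

$$fx^{p/2}\le t\,n^{-4t}.$$

There are at most $n^{2t}$ such sets $J$ for each $t$, so the total failure probability is $o(1)$. Hence $(\mathbf A/2,S)$ is $(\delta,K^{c_0})$-regular with probability $1-o(1)$, for a suitable $c_0(\delta)$.

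### 5.5. Proof of Theorem 2

Run the assumed algorithm, stopping it at its polynomial time bound. Declare "planted" if it returns a set $\{(i,\hat u_i)\}_{i\le K}$ with

$$\operatorname{dist}\big(\mathbf h-\hat{\mathbf u},\operatorname{range}(\mathbf Z)\big)\le\beta K. \tag{13}$$

For planted samples, Sections 5.3 and 5.4 give $\hat{\mathbf u}=\mathbf u$ with probability at least $2/3-o(1)$. The distance is then at most $\|\boldsymbol\zeta\|$, which is below $\beta K$ with probability $1-o(1)$.

For null samples, condition on $\mathbf Z$ and $\mathbf t$, so that $\boldsymbol\varphi$ is uniform on the unit cube. For a fixed $\hat{\mathbf u}$, the points of the cube that satisfy (13) lie in a box with $k$ sides of length $\sqrt K$ and $K-k$ sides of length $2\beta K$. The probability that any $\hat{\mathbf u}$ satisfies (13) is thus at most

$$(2B+1)^KK^{k/2}(2\beta K)^{K-k}=o(1).$$

The test has constant advantage, and Theorem 3 applies. ∎

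## 6. APPLICATION: MULTI-BAND SIGNALS

Divide the frequency range $[0,1/T)$ into $n$ slices, of which an unknown set $S$ of size $K$ is occupied. Suppose that each occupied slice carries $r$ digitally modulated subcarriers with a common unknown complex gain:

$$x(t)=\sum_{j\in S}g_j\sum_{\ell=0}^{r-1}s_{j\ell}\exp\Big(\frac{2\pi\mathrm i\,(jr+\ell)\,t}{rnT}\Big).$$

A multi-coset sampler [1] with offsets $o_1,\dots,o_{K+1}$ records $x((bn+o_q)T)$ for $0\le b<r$. Its rate $(K+1)/(nT)$ exceeds the occupied bandwidth by one slice. A discrete Fourier transform in $b$ gives

$$\frac{e^{-2\pi\mathrm i\ell o_q/(rn)}}{r}\sum_{b=0}^{r-1}x((bn+o_q)T)\,e^{-2\pi\mathrm i\ell b/r}=\sum_{j\in S}e^{2\pi\mathrm ijo_q/n}g_js_{j\ell}.$$

After division by $\sqrt{K+1}$, this is (1). Suppose that the pattern, support, gains and noise satisfy Theorem 1 with fixed $\delta$ and polynomial $\kappa$. The occupied slices are then found in polynomial time from polylogarithmically many sampling periods, whereas MUSIC needs $K$ periods. Polynomial regularity is an assumption on the pattern here. Universality alone gives only a finite $\kappa$.

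## 7. CONCLUSIONS

With $K+1$ measurements, polynomially regular matrices and inverse-polynomial noise, the tractability of joint sparse recovery depends on the amplitude law. Digital sources can be recovered from polylogarithmically many snapshots. For Gaussian sources, nearly the full rank required by MUSIC is necessary, provided that worst-case lattice problems are hard for quantum algorithms.

The exponents in Theorem 1 are large and were not optimized, so the algorithm is not proposed as a practical receiver. Theorem 2 rules out a method for the whole class of regular matrices, and does not assert that every such matrix is hard. We do not know whether the barrier persists for multi-coset matrices, or whether the number of snapshots in Theorem 1 can be made independent of $\kappa$.
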